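\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{a4}
\usepackage{natbib}

\def\tr{\mathop{\rm tr}\nolimits}
\def\TT{^\top}
\def\Ex{\mathsf{E}}
\def\Pb{\mathsf{P}}
\def\Ab{\mathbf{A}}
\def\Bb{\mathbf{B}}
\def\Gb{\mathbf{\Gamma}}
\def\Hb{\mathbf{H}}
\def\Ib{\mathbf{I}}
\def\Jb{\mathbf{J}}
\def\Mb{\mathbf{M}}
\def\Wb{\mathbf{W}}
\def\Zb{\mathbf{Z}}
\def\ab{\mathbf{a}}
\def\eb{\mathbf{e}}
\def\gb{\mathbf{g}}
\def\vb{\mathbf{v}}
\def\xb{\mathbf{x}}
\def\SX{{\mathscr X}}

\newtheorem{rmk}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A smoothed Carath\'eodory bound on the support of optimal designs,\\ for all criteria and all sample sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a model with $m$ parameters, an optimal approximate design may need $m(m+1)/2$ support points, and an optimal exact design arbitrarily many. We show that large supports do not survive independent perturbations of the variances at the candidate points. For any candidate set and any law of the perturbations, all admissible designs, approximate or exact, simultaneously have $O(m/\sigma^2+D_\sigma)$ support points, with an exponential tail bound. Here $\sigma\in(0,1]$ is a free scale and $D_\sigma$ is an explicit function of the law, which vanishes for Pareto or Student-type perturbations at a suitable $\sigma$. The same bound holds for the number of points left by an elimination test of the type of Pronzato [Stat.\ \& Prob.\ Lett., 83:2721--2728, 2013]. For approximate designs it gives the exact worst-case order of the support size for every log-concave law of the log-variances, and $E$-optimal designs attain that order. The proof bounds the number of points near the boundary of all enclosing ellipsoids at once.
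\end{abstract}

{\bf keywords} Optimum design; exact design; admissibility; support points; smoothed analysis; ellipsoid fitting

%______________________________________________________________________________________
\section{Introduction and motivation}\label{S:Intro}

Let $\SX=(\xb_1,\ldots,\xb_N)$ be a family of nonzero vectors spanning $\mathbb{R}^m$. An approximate design $\xi$ is a probability vector $(w_1,\ldots,w_N)$, and it is an exact design of size $n$ when all the $nw_i$ are integers. We write $s(\xi)$ for the number of its positive weights and
$$
\Mb(\xi)=\sum_{i=1}^N w_i\,\xb_i\xb_i\TT
$$
for its information matrix. An optimal design maximizes a criterion $\Phi[\Mb(\xi)]$. The standard examples are the $\phi_p$ criteria of \citet{Kiefer74}, $\Phi_p(\Mb)=[\tr(\Mb^{-p})/m]^{-1/p}$ with $p>-1$, which give $A$-optimality for $p=1$ and $D$- and $E$-optimality in the limits $p\to0$ and $p\to\infty$.

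\citet{HP07} for $p=0$, and \citet{P13} for general $p$, derived inequalities that discard points of $\SX$ which cannot support an optimal design. Such tests now exist for $E$-optimality \citep{HR19}, for linear criteria \citep{PS21,SP23} and for exact $D$-optimal designs \citep{HR25}. They are useful because few points are usually left. None of these results says how few, and no general answer is possible. There are families $\SX$ on which every $\phi_p$-optimal approximate design has the $m(m+1)/2$ points allowed by Carath\'eodory's theorem. Already for $m=2$, neither the support of an optimal exact design nor the number of points left by a valid test is bounded; see Example~1.

Two kinds of results give smaller supports. The de la Garza phenomenon \citep{dlG54,YS12} applies to all criteria, but rests on Chebyshev systems and hence on special models. Spectral sparsification \citep{BSS12} applies to every $\SX$ and produces a design of efficiency $1-\varepsilon$ on $O(m/\varepsilon^2)$ points, but says nothing about the optimal design itself. General position does not help: in the sense of Baire category, most symmetric convex bodies touch their minimum-volume ellipsoid at $m(m+1)/2$ pairs of points \citep{Gruber88}.

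Our objective is to determine the size of the support in the smoothed setting of \citet{ST04}. We fix arbitrary nonzero vectors $\ab_1,\ldots,\ab_N$ spanning $\mathbb{R}^m$ and take
\begin{equation}\label{model}
\xb_i=\sqrt{Y_i}\;\ab_i\,,\qquad Y_1,\ldots,Y_N \mbox{ independent and positive.}
\end{equation}
Thus $1/Y_i$ is the variance of an observation at $\ab_i$, and the design is chosen once these variances are known. The regression model is not perturbed. For $\sigma\in(0,1]$, the laws of the $Y_i$ enter only through
\begin{equation}\label{D}
D_\sigma=\sum_{i=1}^N\delta_i\,,\qquad
\delta_i=\sup_{y>0}\,\bigl\{\Pb(Y_i>y)-2\,\Pb(Y_i>e^\sigma y)\bigr\}\in[0,1]\,.
\end{equation}
We prove that, for an absolute constant $C$,
\begin{equation}\label{headline}
\Ex\Bigl[\max_\xi s(\xi)\Bigr]\leq C\Bigl(\frac{m}{\sigma^2}+D_\sigma\Bigr)\,,
\end{equation}
where the maximum runs over all admissible designs, approximate or exact of any size. The criterion and the sample size may therefore depend on the $Y_i$, and the criterion need not be smooth or concave.

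For Pareto variables of index $q\geq1$ the bound is $O(mq^2)$, whatever $N$ is. For a log-normal perturbation of relative size $\omega\leq1$ it is $O[(m/\omega^2)\log(2+N\omega^2/m)]$. For every log-concave law of $\log Y_i$, we show that \eqref{headline}, with the best $\sigma$, has the right order whenever it is below the trivial bounds $N$ and $m^2$.

The memoryless property of exponential perturbations was used for linear programming by \citet{KS06}, see also \citet{BBHK25}. It controls the number of nearly active constraints at a given solution. The difficulty in \eqref{headline} is to treat all dual solutions together. They form a set of dimension $m(m+1)/2$, so that a union bound gives nothing better than Carath\'eodory's theorem.

Section~\ref{S:basic} reduces the problem to a count of points near the boundary of an ellipsoid. Section~\ref{S:main} contains the main result and the matching lower bound. Section~\ref{S:Ex} gives examples, including an application to ellipsoid fitting, and Sect.~\ref{S:Ext} discusses extensions. The longer proofs are collected in the appendix.

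%______________________________________________________________________________________
\section{Some basic properties of optimal designs}\label{S:basic}

Nothing is random in this section. We write $\succeq$ for the L\"owner ordering. A matrix $\Zb\succeq0$ is \emph{enclosing} if $\xb_i\TT\Zb\xb_i\leq1$ for all $i$, and it \emph{touches} $\xb_i$ when equality holds. For $\sigma\in(0,1]$, define
\begin{equation}\label{K}
K_\sigma=\max_{\Zb\ {\rm enclosing}}\ \#\bigl\{i:\ \xb_i\TT\Zb\xb_i\geq e^{-\sigma/3}\bigr\}\,.
\end{equation}

An approximate design $\xi$ is \emph{weakly admissible} if there is no approximate design $\xi'$ such that $\Mb(\xi')-\Mb(\xi)$ is positive definite. For an exact design of size $n$ the definition is the same, with $\xi'$ restricted to exact designs of size $n$. Admissible designs have this property. So do the optimal designs for any isotonic and positively homogeneous criterion with a positive optimal value, since $\Mb'-\Mb$ positive definite implies $\Mb'\succeq\gamma\Mb$ for some $\gamma>1$.

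\begin{lemma}\label{L:support}
Let $\sigma\in(0,1]$.
\begin{itemize}
\item[(i)] For every weakly admissible approximate design $\xi$, some enclosing matrix touches all the support points of $\xi$. In particular, $s(\xi)\leq K_\sigma$.
\item[(ii)] Every weakly admissible exact design $\xi$, of any size, satisfies $s(\xi)\leq 10K_\sigma+9m/\sigma^2$.
\end{itemize}
\end{lemma}

Part ($i$) is classical duality, and ($ii$) combines it with a rounding theorem of \citet{LWZ24}. Both are proved in the appendix.

We next need two facts on $\phi_p$-optimal approximate designs, $p\in(-1,\infty)$. The optimal matrix $\Mb_*$ is unique and nonsingular. By the Equivalence Theorem, it is characterized among information matrices by $\xb_i\TT\Mb_*^{-(p+1)}\xb_i\leq t_*=\tr(\Mb_*^{-p})$ for all $i$, and equality holds on the support of every optimal design; see \citet[Chap.~7]{Puk93}. Put $c_p=\max\{1,(p+1)/2\}$ and, for positive definite $\Mb$ and $\Mb'$,
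$$
\Delta(\Mb,\Mb')=\tr\bigl[(\Mb-\Mb')(\Mb'^{-(p+1)}-\Mb^{-(p+1)})\bigr]\,.
$$

\begin{lemma}\label{L:compare}
For all $\xb\in\mathbb{R}^m$,
$$
\Bigl(\sqrt{\xb\TT\Mb'^{-(p+1)}\xb}-\sqrt{\xb\TT\Mb^{-(p+1)}\xb}\Bigr)^2\leq c_p\,\Delta(\Mb,\Mb')\ \xb\TT\Mb^{-1}\xb\,.
$$
\end{lemma}

\noindent{\em Proof.} Let $a=(p+1)/2$. The left-hand side is at most $\|(\Mb'^{-a}-\Mb^{-a})\xb\|^2\leq\Theta\,\xb\TT\Mb^{-1}\xb$, where $\Theta$ is the squared Frobenius norm of $(\Mb'^{-a}-\Mb^{-a})\Mb^{1/2}$. Let $(\mu_j,\vb_j)$ and $(\mu'_k,\vb'_k)$ be orthonormal eigensystems of $\Mb$ and $\Mb'$, and set $P_{jk}=(\vb_j\TT\vb'_k)^2\mu_j^{-p}$ and $y_{jk}=\mu'_k/\mu_j$. Then
$$
\Theta=\sum_{j,k}P_{jk}\,(y_{jk}^{-a}-1)^2\,,\qquad
\Delta=\sum_{j,k}P_{jk}\,(1-y_{jk})(y_{jk}^{-2a}-1)\,.
$$
It remains to check that $|1-y^a|/(1+y^a)\leq c_p|1-y|$ for $y>0$. For $y\leq1$ this follows from $1-y^a\leq\max\{1,a\}(1-y)$. For $y>1$, replacing $y$ by $1/y$ leaves the left-hand side unchanged and decreases the right-hand side. \hfill$\square$

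\medskip
The first fact is an elimination test. Take a design with nonsingular matrix $\Mb$, and let
\begin{equation}\label{eta}
t=\tr(\Mb^{-p})\,,\qquad \epsilon=\max_i\xb_i\TT\Mb^{-(p+1)}\xb_i-t\,,\qquad \eta^2=\frac{c_p\,\epsilon}{\lambda_{\min}(\Mb^{-p})}\,.
\end{equation}
The two inequalities on which \citet{P13} builds, $\tr[\Mb_*\Mb^{-(p+1)}]\leq t+\epsilon$ and $\tr[\Mb\Mb_*^{-(p+1)}]\leq t_*$, add up to $\Delta(\Mb,\Mb_*)\leq\epsilon$. If $\eta<1$, Lemma~\ref{L:compare} then places the ratio $\xb\TT\Mb_*^{-(p+1)}\xb/\xb\TT\Mb^{-(p+1)}\xb$ between $(1-\eta)^2$ and $(1+\eta)^2$ for all $\xb\neq0$. Hence $t_*\geq(1-\eta)^2(t+\epsilon)$, and every support point of a $\phi_p$-optimal design satisfies
\begin{equation}\label{test}
\xb_i\TT\Mb^{-(p+1)}\xb_i\geq\Bigl(\frac{1-\eta}{1+\eta}\Bigr)^2(t+\epsilon)\,.
\end{equation}
We use this threshold because it is explicit; a sharper one can only leave fewer points.

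The second fact is that few points are individually indispensable. For a spanning subfamily indexed by $I$, let $\Zb_I$ denote the matrix $\Mb_*^{-(p+1)}/t_*$ of the design problem restricted to $I$. After rescaling the optimal weights, the Equivalence Theorem reads
\begin{equation}\label{KKT}
\Zb_I=\Bigl(\sum_{j\in I}u_j\,\xb_j\xb_j\TT\Bigr)^{-(p+1)},\quad u_j\geq0\,,\quad \xb_j\TT\Zb_I\xb_j\leq1\,,\quad u_j\,(1-\xb_j\TT\Zb_I\xb_j)=0\quad(j\in I)\,.
\end{equation}
Define $\rho_i(I)=\xb_i\TT\Zb_{I\setminus\{i\}}\xb_i$, with $\rho_i(I)=\infty$ if $I\setminus\{i\}$ does not span.

\begin{lemma}\label{L:loo}
For every spanning $I$ and every $\rho>1$,
$$
\#\{i\in I:\ \rho_i(I)\geq\rho\}\leq c_p\,m\,\frac{\sqrt\rho+1}{\sqrt\rho-1}\,.
$$
\end{lemma}

\noindent{\em Proof.} Let $\Mb=\sum_{j\in I}u_j\xb_j\xb_j\TT$ and $\ell_i=u_i\,\xb_i\TT\Mb^{-1}\xb_i$, so that $\sum_{i\in I}\ell_i=m$. If $\rho_i=\infty$, then $\Mb-u_i\xb_i\xb_i\TT$ is singular and $\ell_i=1$. If $1<\rho_i<\infty$, let $u'_j$ and $\Mb'$ correspond to $I\setminus\{i\}$, with $u'_i=0$. Then
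$$
\Delta(\Mb,\Mb')=\sum_{j\in I}(u_j-u'_j)\ \xb_j\TT(\Zb_{I\setminus\{i\}}-\Zb_I)\,\xb_j\leq u_i(\rho_i-1)\,,
$$
because \eqref{KKT} makes every term with $j\neq i$ nonpositive. Lemma~\ref{L:compare} gives $(\sqrt{\rho_i}-1)^2\leq c_p\,\ell_i(\rho_i-1)$. In both cases, $\rho_i\geq\rho$ implies $c_p\,\ell_i\geq(\sqrt\rho-1)/(\sqrt\rho+1)$. Summing over $i$ proves the claim. \hfill$\square$

%______________________________________________________________________________________
\section{A bound on the support of all optimal designs}\label{S:main}

From now on the $\xb_i$ are given by \eqref{model}.

%--------------------------------------------------------------------------------------
\subsection{A test function for enclosing ellipsoids}

Fix $\sigma\in(0,1]$, put $\tau=e^{\sigma/3}$ and define
$$
T(v)=\begin{cases}1&\mbox{if } v\leq\tau^{-2}\,,\\ 3/2&\mbox{if }\tau^{-2}<v\leq\tau\,,\\ 1/2&\mbox{if } v>\tau\,.\end{cases}
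$$
This function rewards points near the boundary of an ellipsoid and penalizes points outside it. For any fixed symmetric matrix $\Wb$,
\begin{equation}\label{fair}
\Ex\,T(\xb_i\TT\Wb\xb_i)\leq1+\delta_i/2\,.
\end{equation}
Indeed, the left-hand side is $1$ if $\ab_i\TT\Wb\ab_i\leq0$. Otherwise it equals $1+[\Pb(Y_i>y)-2\Pb(Y_i>e^\sigma y)]/2$ with $y=\tau^{-2}/(\ab_i\TT\Wb\ab_i)$.

The matrix $\Zb$ that attains \eqref{K} depends on the $Y_i$, so \eqref{fair} does not apply to it. We replace it by a random approximation that carries little information about $\Zb$. Given a positive definite reference matrix $\Bb$, let
\begin{equation}\label{W}
\Wb=\frac1r\sum_{k=1}^r\gb_k\gb_k\TT-\Bb\,,\qquad r=\lceil800/\sigma^2\rceil\,,
\end{equation}
and denote by $Q_\Zb$ the law under which the $\gb_k$ are independent ${\cal N}(0,\Zb+\Bb)$ vectors. This is a random projection in the manner of \citet{JL84}, with $\Bb$ added before sampling and subtracted afterwards. The next lemma shows that interior points, however numerous, contribute no loss.

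\begin{lemma}\label{L:T}
Let $\Zb\succeq0$ and $\xb\neq0$ satisfy $z=\xb\TT\Zb\xb\leq1$ and $b=\xb\TT\Bb\xb\leq1$. Then $\int\log T(\xb\TT\Wb\xb)\,{\rm d}Q_\Zb$ is nonnegative, and it is at least $1/10$ if $z\geq\tau^{-1}$.
\end{lemma}

\noindent{\em Proof.} Under $Q_\Zb$, $\xb\TT\Wb\xb=z+X$ with $X=(z+b)(\chi^2_r/r-1)$. The variable $X$ is centred, its variance is at most $8/r\leq\sigma^2/100$, and its density is log-concave. Let $G(y)=\Pb(X>y)$. The integral equals
$$
\log(3/2)\,G(\tau^{-2}-z)-\log(3)\,G(\tau-z)\,.
$$
Each of $\tau-1$, $1-\tau^{-2}$ and $\tau^{-1}-\tau^{-2}$ is at least $2\tau^{-3/2}\sinh(\sigma/6)\geq\sigma/5$. Cantelli's inequality gives $G(\sigma/5)\leq1/5$ and $G(-\sigma/5)\geq4/5$. Since $G$ is log-concave, $G(y+h)/G(y)$ is nonincreasing in $y$ for $h>0$. As $z\leq1$,
$$
\frac{G(\tau-z)}{G(\tau^{-2}-z)}\leq\frac{G(\tau-1)}{G(\tau^{-2}-1)}\leq\frac14\,.
$$
The integral is therefore at least $[\log(3/2)-\log(3)/4]\,G(\tau^{-2}-z)\geq0.13\,G(\tau^{-2}-z)$. When $z\geq\tau^{-1}$ we have $G(\tau^{-2}-z)\geq4/5$. \hfill$\square$

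%--------------------------------------------------------------------------------------
\subsection{The upper bound}

The reference $\Bb$ must meet three requirements. It must be independent of the points to which \eqref{fair} is applied, it must enclose nearly all of them, and $\tr(\Bb^{-1}\Zb)$ must be $O(m)$ for every enclosing $\Zb$. The last condition puts all the laws $Q_\Zb$ within Kullback--Leibler divergence $O(rm)$ of a single law. A $D$-optimal design on a random half of $\SX$ provides such a matrix, by Lemma~\ref{L:loo} and the sampling argument of \citet{Clarkson95} and \citet{GW01}. The variational inequality of the PAC-Bayesian method \citep{Catoni07,Oliveira16} then takes the place of a union bound. The details are in the appendix and give our main result.

\begin{thm}\label{Th:main}
For any spanning family $\ab_1,\ldots,\ab_N$, any independent positive $Y_1,\ldots,Y_N$ and any $\sigma\in(0,1]$,
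\begin{equation}\label{mgf}
\Ex\,\exp(K_\sigma/20)\leq\exp\bigl(660\,m/\sigma^2+D_\sigma/2\bigr)\,.
\end{equation}
Consequently, with $B_\sigma=13\,200\,m/\sigma^2+10D_\sigma$, we have $\Ex K_\sigma\leq B_\sigma$ and $\Pb(K_\sigma>B_\sigma+20y)\leq e^{-y}$ for all $y\geq0$.
\end{thm}

\begin{thm}\label{Th:designs}
Let $y\geq0$ and $k=B_\sigma+20y$. With probability at least $1-e^{-y}$, the following statements hold together.
\begin{itemize}
\item[(i)] Every weakly admissible approximate design has at most $k$ support points.
\item[(ii)] For every $n$, every weakly admissible exact design of size $n$ has at most $11k$ support points.
\item[(iii)] For every $p\in(-1,\infty)$ and every nonsingular design with $\eta\leq\sigma/13$ in \eqref{eta}, at most $k$ points of $\SX$ pass the test \eqref{test}.
\end{itemize}
The three maximal counts have expectations at most $B_\sigma$, $11B_\sigma$ and $B_\sigma$ respectively.
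\end{thm}

\noindent{\em Proof.} Parts ($i$) and ($ii$) follow from Lemma~\ref{L:support} and Th.~\ref{Th:main}. For ($iii$), the matrix $\Mb^{-(p+1)}/(t+\epsilon)$ is enclosing, and $2\log[(1+\eta)/(1-\eta)]\leq4\eta/(1-\eta^2)\leq\sigma/3$. At most $K_\sigma$ points thus satisfy \eqref{test}. \hfill$\square$

\begin{rmk}\mbox{}
\begin{enumerate}
\item The constants have not been optimized and are too large for numerical use. For approximate designs, the order $m/\sigma^2$ improves on Carath\'eodory's bound when $\sigma\gg m^{-1/2}$. In ($ii$) and ($iii$), no bound in terms of $m$ alone holds without perturbation.

\item For one fixed finite $p$, Lemma~\ref{L:loo} alone gives a bound with a better dependence on $\sigma$. Take $I=\{1,\ldots,N\}$. If $\rho_i<1$, then $\Zb_I=\Zb_{I\setminus\{i\}}$ and $\xb_i$ supports no $\phi_p$-optimal design. Since $\rho_i/Y_i$ is independent of $Y_i$, \eqref{D} gives $\Pb(\rho_i\geq1)\leq2\Pb(\rho_i\geq e^\sigma)+\delta_i$. The expected support size is thus at most $2c_pm\coth(\sigma/4)+D_\sigma\leq9c_pm/\sigma+D_\sigma$. This is void as $p\to\infty$, and we now show that $\sigma^{-2}$ is then the true order.
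\end{enumerate}
\end{rmk}

%--------------------------------------------------------------------------------------
\subsection{The exact order for log-concave perturbations}

Suppose that the variables $\log Y_i$ have a common log-concave density $f$. For an integer $R\geq2$, define $h_R$ by $\Pb(\log Y_i>h_R)=1/R$, and let $q_R=R\,f(h_R)$ be the hazard rate at $h_R$. Put
\begin{equation}\label{kstar}
k_*=\inf_{R\geq2}\ \bigl\{m\,(1+q_R^2)+N/R\bigr\}\,.
\end{equation}

\begin{thm}\label{Th:sharp}
There are absolute constants $c,C>0$ such that the following holds for every log-concave density $f$ and all $N\geq m\geq1$.
\begin{itemize}
\item[(i)] For every spanning family $\ab_1,\ldots,\ab_N$, the largest support size of a weakly admissible approximate design has expectation at most $C\min\{N,m^2,k_*\}$. For exact designs the bound is $C\min\{N,k_*\}$.
\item[(ii)] For some spanning family $\ab_1,\ldots,\ab_N$, the smallest support size of an $E$-optimal approximate design has expectation at least $c\min\{N,m^2,k_*\}$.
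\end{itemize}
\end{thm}

Up to a constant factor, choosing the criterion after seeing the variances is therefore no worse, in the worst case, than fixing $E$-optimality in advance.

%______________________________________________________________________________________
\section{Examples}\label{S:Ex}

\paragraph{Example 1.}
We first take $Y_i=1$. Consider paired comparisons between $m+1$ treatments: the candidates are the vectors $(\eb_j-\eb_l)/\sqrt2$, $j<l$, in the hyperplane of $\mathbb{R}^{m+1}$ where coordinates sum to zero. Every information matrix has unit trace, so a design is $\phi_p$-optimal, for any $p\in(-1,\infty]$, exactly when its matrix is $1/m$ times the projector on that hyperplane. No entry of this projector vanishes. All $m(m+1)/2$ pairs must thus be used.

Next let $m=2$, let $N$ be prime, and take $\xb_j=(\cos(\pi j/N),\ \sin(\pi j/N))\TT$ for $j=0,\ldots,N-1$. An exact design of size $N$ with replications $n_j$ is $D$-optimal if and only if $\sum_jn_j\zeta^j=0$, with $\zeta=\exp(2\pi\sqrt{-1}/N)$. The polynomial $1+z+\cdots+z^{N-1}$ is irreducible over the rationals, so this forces $n_j=1$ for all $j$. The optimal exact design has $N$ support points. It is also an optimal approximate design, so no valid test discards any point.

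\paragraph{Example 2.}
If $y^q\,\Pb(Y_i>y)$ is nondecreasing in $y$ for each $i$, then $D_\sigma=0$ for $\sigma=\min\{1,(\log2)/q\}$. All the counts in Th.~\ref{Th:designs} are then $O[m(1+q^2)]$, for every $N$. This covers Pareto variables of index $q$, and variances $1/Y_i$ with a gamma distribution of shape $q$. Conditioning on Gaussian vectors $\ab_i$, it also covers samples from a centred multivariate Student distribution with $2q$ degrees of freedom.

With lighter tails the number of candidates matters. For $\omega\leq1$, evaluating \eqref{kstar} gives the following worst-case orders for approximate designs, each to be capped at $\min\{N,m^2\}$.
\begin{center}
\begin{tabular}{lcc}
\hline
law of $\log Y_i$ & order of $q_R$ & order of the support size\\
\hline
exponential, mean $\omega$ & $1/\omega$ & $m/\omega^2$\\
normal, standard deviation $\omega$ & $\sqrt{\log R}/\omega$ & $(m/\omega^2)\log(2+N\omega^2/m)$\\
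uniform, range $\omega$ & $R/\omega$ & $(mN^2/\omega^2)^{1/3}$\\
\hline
\end{tabular}
\end{center}

\paragraph{Example 3.}
The ellipsoid fitting problem asks whether some $\Zb\succeq0$ satisfies $\xb_i\TT\Zb\xb_i=1$ for all $i$. For Gaussian points the threshold for $N$ is of order $m^2$; see \citet{BM23} and \citet{KS26}. \citet{MK23} consider uniformly distributed directions, with squared lengths of relative variance $\theta/m$. By the replica method they predict a threshold $\alpha(\theta)\,m^2$ with $\alpha(\theta)\to0$ as $\theta\to\infty$, and they leave other distributions of the directions open.

Theorem~\ref{Th:main} gives an upper bound for arbitrary directions. Suppose that each $\log Y_i$ has a density bounded by $L$. Then $\delta_i\leq\sup_y\Pb(y<Y_i\leq e^\sigma y)\leq L\sigma$. A fit implies $K_\sigma=N$, so \eqref{mgf} with $\sigma=\min\{1,1/(20L)\}$ yields
$$
\Pb(\mbox{a fitting ellipsoid exists})\leq\exp\bigl(660\,m/\sigma^2-N/40\bigr)\,.
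$$
This is at most $e^{-N/80}$ once $N\geq Cm(1+L^2)$, for an absolute $C$. When $\log Y_i$ is normal with variance $\theta/m\leq1$, the threshold is thus $O(m^2/\theta)$, whatever the directions are.

%______________________________________________________________________________________
\section{Possible extensions and conclusions}\label{S:Ext}

Theorem~\ref{Th:main} and Lemma~\ref{L:support}-($i$) remain true when $\xb_i\xb_i\TT$ is replaced by $Y_i\Ab_i$, with $\Ab_i\succeq0$ nonzero of any rank and $\sum_i\Ab_i$ nonsingular, as in multiresponse models. Quadratic forms become traces, and the proofs change in three places. In Lemma~\ref{L:compare}, $\xb$ becomes a matrix square root and the norm is the Frobenius norm. In Lemma~\ref{L:loo}, $\rho_i=\infty$ gives $\ell_i\geq1$. In Lemma~\ref{L:T}, $X$ is a nonnegative combination of independent centred $\chi^2_r$ variables, which is still log-concave with variance at most $8/r$. As a consequence, for all matrices $\Jb$ simultaneously, every solution of the semidefinite program $\min\{\sum_iu_i/Y_i:\ u_i\geq0,\ \sum_iu_i\Ab_i\succeq\Jb\}$ has at most $K_\sigma$ nonzero coordinates.

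Two questions remain open. For exact designs we have no matching lower bound when $k_*$ exceeds $m^2$, and the right dependence on $\sigma$ for fixed $m$ may be much milder than $\sigma^{-2}$. Also, the proof uses the independence of the $Y_i$ in an essential way. When the variance is a smooth random function on a continuous design region, neighbouring candidates are strongly dependent and a different argument is needed.

%______________________________________________________________________________________
\section*{Appendix}

\noindent{\em Proof of Lemma~\ref{L:support}.}
For $\Jb\succeq0$, consider the dual pair of semidefinite programs
$$
v=\min\Bigl\{\sum_iu_i:\ u_i\geq0,\ \sum_iu_i\xb_i\xb_i\TT\succeq\Jb\Bigr\}=\max\bigl\{\tr(\Zb\Jb):\ \Zb\mbox{ enclosing}\bigr\}\,.
$$
Both are strictly feasible, so their values agree and are attained, say at $u$ and $\Zb$. From $v=\tr(\Zb\Jb)\leq\sum_iu_i\,\xb_i\TT\Zb\xb_i\leq v$, we see that $\Zb$ touches every $\xb_i$ with $u_i>0$.

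($i$) Take $\Jb=\Mb(\xi)$. If $v<1$, adding mass $(1-v)/N$ to each $u_i$ gives a design whose matrix exceeds $\Jb$ by a positive definite matrix. Hence $v=1$, and we may take for $u$ the weights of $\xi$. Applied to a $D$-optimal design, this also shows that $K_\sigma\geq m$.

($ii$) We use the following form of \citet[Th.~1.1 and Sect.~3.1]{LWZ24}. If $f_i\geq0$ and $F=\sum_if_i>0$, then for every integer $k\geq m$ there are indices $i_1,\ldots,i_k$, not necessarily distinct, such that
\begin{equation}\label{round}
\sum_{j=1}^k\xb_{i_j}\xb_{i_j}\TT\succeq\frac{(\sqrt k-\sqrt m)^2}{F}\sum_if_i\,\xb_i\xb_i\TT\,.
\end{equation}
(When the last sum is singular, their result is applied in its range.)

Write $K=K_\sigma$, let $n_i$ be the replications of $\xi$, and take $\Jb=n\Mb(\xi)$. Let $f_i=u_i-\lfloor u_i\rfloor$, so that $F\leq K$. Place $\lfloor u_i\rfloor$ trials at each $\xb_i$. If $F>0$, add the $k=\lceil(\sqrt F+\sqrt m)^2\rceil$ trials given by \eqref{round}. Finally add $m$ trials at linearly independent points. The sum of the $\xb\xb\TT$ over these trials exceeds $\Jb$ by a positive definite matrix, and their number is at most
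$$
v+2\sqrt{Km}+2m+1\leq v+5\sqrt{Km}\,.
$$
Weak admissibility forces this number to be larger than $n$. Therefore
$$
\sum_in_i\,(1-\xb_i\TT\Zb\xb_i)=n-v\leq5\sqrt{Km}\,.
$$
Since $1-e^{-\sigma/3}\geq0.28\,\sigma$, at most $18\sqrt{Km}/\sigma\leq9K+9m/\sigma^2$ support points of $\xi$ satisfy $\xb_i\TT\Zb\xb_i<e^{-\sigma/3}$. There are at most $K$ others. \hfill$\square$

\bigskip
\noindent{\em Proof of Th.~\ref{Th:main}.}
In ($i$) we construct the reference matrix. In ($ii$) we define a random variable $\Lambda$ and bound its mean. In ($iii$) we show that $\Lambda$ is large when $K_\sigma$ is large, and ($iv$) concludes.

To ensure that all the subfamilies below span $\mathbb{R}^m$, fix $\beta>0$ and introduce the nonrandom auxiliary points $\beta\eb_1,\ldots,\beta\eb_m$. Let $K$ be defined as in \eqref{K}, with $\Zb$ required to enclose the auxiliary points too; these points are not counted. Then $K$ increases to $K_\sigma$ as $\beta$ decreases to $0$, so it suffices to prove \eqref{mgf} for $K$. The sets $\{K\geq k\}$ are semialgebraic in $Y=(Y_1,\ldots,Y_N)$, hence measurable.

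($i$) Let $S$ be a uniformly random subset of $\{1,\ldots,N\}$, independent of $Y$. Let $\Zb(S)$ be the matrix \eqref{KKT}, with $p=0$, of the family formed by the auxiliary points and the $\xb_j$, $j\in S$. Put $\Bb=\Zb(S)/4$. It depends only on $S$ and $(Y_j)_{j\in S}$.

For $p=0$, the weights in \eqref{KKT} satisfy $\sum_ju_j=\sum_ju_j\,\xb_j\TT\Zb(S)\xb_j=m$, where the sums include the auxiliary points. Every $\Zb$ that encloses $\SX$ and the auxiliary points therefore satisfies
\begin{equation}\label{trace}
\tr(\Bb^{-1}\Zb)=4\sum_ju_j\,\xb_j\TT\Zb\xb_j\leq4m\,.
\end{equation}
Let $V=\#\{i\notin S:\ \xb_i\TT\Bb\xb_i>1\}$ and $\rho_i=\xb_i\TT\Zb(S\setminus\{i\})\,\xb_i$. Given $Y$, the variable $\rho_i$ is independent of the event $\{i\in S\}$, which has probability $1/2$. Lemma~\ref{L:loo} with $p=0$ and $\rho=4$ gives
\begin{equation}\label{V}
\Ex(V\mid Y)=\sum_i\Pb(i\notin S,\ \rho_i>4\mid Y)=\sum_i\Pb(i\in S,\ \rho_i>4\mid Y)\leq3m\,.
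\end{equation}

($ii$) Let $Q$ be the law under which $\gb_1,\ldots,\gb_r$ are independent ${\cal N}(0,5\Bb)$ vectors. With $\Wb$ given by \eqref{W}, define
$$
\Lambda=\int\prod_{i\notin S}T(\xb_i\TT\Wb\xb_i)\ {\rm d}Q\,.
$$
Condition on $S$ and $(Y_j)_{j\in S}$. This fixes $\Bb$ and $Q$, and leaves the $Y_i$, $i\notin S$, independent with their original laws. By Fubini's theorem and \eqref{fair},
\begin{equation}\label{ELambda}
\Ex\Lambda\leq\prod_{i=1}^N(1+\delta_i/2)\leq e^{D_\sigma/2}\,.
\end{equation}

($iii$) Now fix $Y$, and fix a matrix $\Zb$ attaining $K$. Let $U$ be the set of the $K$ indices with $\xb_i\TT\Zb\xb_i\geq\tau^{-1}$. Neither $\Zb$ nor $U$ depends on $S$. For any $S$, put $\Hb=\Bb^{-1/2}\Zb\Bb^{-1/2}\succeq0$. By \eqref{trace},
$$
{\rm KL}(Q_\Zb\,\|\,Q)=\frac r2\Bigl[\frac{m+\tr\Hb}{5}-m-\log\det\frac{\Ib+\Hb}{5}\Bigr]\leq\frac{rm}{2}\log5\leq\frac{645\,m}{\sigma^2}\,.
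$$
Writing $\Lambda$ as an integral with respect to $Q_\Zb$ and applying Jensen's inequality, we get
$$
\log\Lambda\geq\sum_{i\notin S}\int\log T(\xb_i\TT\Wb\xb_i)\,{\rm d}Q_\Zb-{\rm KL}(Q_\Zb\,\|\,Q)\,.
$$
Each of the $V$ terms with $\xb_i\TT\Bb\xb_i>1$ is at least $-\log2$. By Lemma~\ref{L:T}, the other terms are nonnegative, and they are at least $1/10$ for $i\in U$. Thus
\begin{equation}\label{lowLambda}
\log\Lambda\geq\frac{\#(U\setminus S)-V}{10}-V\log2-\frac{645\,m}{\sigma^2}\,.
\end{equation}

($iv$) Given $Y$, the event $\#(U\setminus S)\geq K/2$ has probability at least $1/2$ by symmetry. The event $V\leq12m$ has probability at least $3/4$ by \eqref{V}. Both occur with probability at least $1/4$, and then \eqref{lowLambda} gives $\log\Lambda\geq K/20-655\,m/\sigma^2$. Hence
$$
\Ex(\Lambda\mid Y)\geq\tfrac14\exp\bigl(K/20-655\,m/\sigma^2\bigr)\geq\exp\bigl(K/20-660\,m/\sigma^2\bigr)\,.
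$$
Taking expectations and using \eqref{ELambda} proves \eqref{mgf}. The two consequences follow from the inequalities of Jensen and Markov. \hfill$\square$

\bigskip
\noindent{\em Proof of Th.~\ref{Th:sharp}.}
($i$) Let $G(h)=\Pb(\log Y_i>h)$, fix $R\geq2$, and take $\sigma=\min\{1,(\log2)/q_R\}$. The hazard rate $f/G$ is nondecreasing, so it is at most $q_R$ on $(-\infty,h_R]$. If $h+\sigma\leq h_R$, this gives $G(h)\leq2G(h+\sigma)$. Otherwise $G(h)\leq G(h_R-\sigma)\leq2/R$. Hence $D_\sigma\leq2N/R$, and Th.~\ref{Th:designs} gives the bound $Ck_*$ for both kinds of designs.

The bound $N$ is trivial. For the bound $m^2$, fix a nontrivial relation $\sum_i\gamma_i\ab_i\ab_i\TT=0$ for each set of indices on which the $\ab_i\ab_i\TT$ are linearly dependent. If some matrix touches all the corresponding $\xb_i$, then $\sum_i\gamma_i/Y_i=0$, an event of probability zero. By Lemma~\ref{L:support}-($i$), almost surely all weakly admissible approximate designs have at most $m(m+1)/2$ support points.

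($ii$) We use the complete graph, the usual extremal example in sparsification, together with two known facts.
\begin{itemize}
\item A real variable $X$ with log-concave density and standard deviation $d$ has density at most $1/d$, and $\Pb(|X-\Ex X|>yd)\leq e^{1-y}$ for all $y\geq0$ \citep[Sect.~5]{LV07}.
\item A $b\times b$ matrix with independent centred entries of $L^4$ norm at most $a$ has expected spectral norm at most $C_1a\sqrt b$, with $C_1$ absolute \citep{Latala05}.
\end{itemize}
Let $k=\min\{N,m^2,k_*\}$ and $b=\lfloor\kappa k/m\rfloor$, where $\kappa\leq1/9$ is a small absolute constant. If $b<2$, any family will do, since an $E$-optimal design has at least $m\geq\kappa k/2$ support points. Suppose that $b\geq2$, and note that $b\leq m/9$.

Split $\mathbb{R}^m$ orthogonally into $\lfloor(m-1)/b\rfloor\geq m/(2b)$ blocks of dimension $b$ and between $1$ and $b$ lines. Identify each block with the zero-sum hyperplane of $\mathbb{R}^{b+1}$, and place in it $R=\lfloor N/(2mb)\rfloor$ copies of each vector $\ab_{jl}=(\eb_j-\eb_l)/\sqrt2$, $j<l$. We have $R\geq2$ and $R\geq N/(4mb)$. This uses at most $N/2$ candidates. The others, at least $b$ in number, are placed on the lines so that the family spans. The total number of pairs in the blocks is at least $m(b+1)/4\geq\kappa k/4$.

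By \eqref{kstar}, $k\leq m+mq_R^2+N/R$, where $m\leq\kappa k/2$ and $N/R\leq4\kappa k$. Hence $q_R^2\geq k/(2m)\geq b/(2\kappa)$.

Consider one block, and let $\bar Y_{jl}$ be the largest of the $R$ variables $Y_i$ attached to $\ab_{jl}$. The density of $\log\bar Y_{jl}$ is $R(1-G)^{R-1}f$. It is log-concave, and its value at $h_R$ is at least $q_R/e$. The standard deviation $d$ of $\log\bar Y_{jl}$ therefore satisfies
$$
d\leq e/q_R\leq e\sqrt{2\kappa/b}\,.
$$
Take $\kappa$ small enough that $d\leq1/8$. Put $X=\log\bar Y_{jl}-\Ex\log\bar Y_{jl}$ and $\mu=\Ex(1/\bar Y_{jl})$. The tail bound above shows that $\mu$ is finite and that $\|e^{-X}-1\|_4\leq C_2d$, with $C_2$ absolute. Since $\Ex e^{-X}\geq1$, the centred variable
$$
\Gamma_{jl}=\frac1{\mu\bar Y_{jl}}-1=\frac{e^{-X}}{\Ex e^{-X}}-1
$$
has $L^4$ norm at most $2C_2d$. Let $\Gb$ be the symmetric matrix with these entries and zero diagonal. Applying the second fact to its upper triangular part gives $\Ex\|\Gb\|\leq4C_1C_2\,d\sqrt{b+1}\leq1/2$ for $\kappa$ small enough. So $\|\Gb\|<1$ with probability at least $1/2$.

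On that event $\Zb=\mu(\Ib-\Gb)$ is positive definite, and $\ab_{jl}\TT\Zb\ab_{jl}=\mu(1+\Gamma_{jl})=1/\bar Y_{jl}$. Thus $\Zb$ encloses the candidates of the block and touches the best copy of every pair. The design on the block with weights proportional to $1/\bar Y_{jl}$ on these copies has a matrix $\Mb_0$ proportional to the projector on the hyperplane, and $\tr(\Zb\Mb_0)=1$. Any $E$-optimal design on the block has a matrix $\Mb\succeq\Mb_0$ with $\tr(\Zb\Mb)\leq1$, so $\Mb=\Mb_0$. As in Example~1, it uses every pair.

Finally, an $E$-optimal design on the whole family induces, after normalization, an $E$-optimal design on each block. Otherwise we could improve that block and transfer a little of its mass to all the other blocks and lines, which would increase the smallest eigenvalue. The expected smallest support size is therefore at least $\kappa k/8$. \hfill$\square$

%______________________________________________________________________________________
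\end{document}
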